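# Asymptotically Sharp Rates per Layer for Wide ReLU Networks That Multiply Two or Three Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gao, Peng and Yan (2023) build an estimator from a ReLU network that multiplies two numbers, and they form longer products by arranging copies of it in a binary tree. We ask how much accuracy one layer of $w$ neurons can add to such a computation when the weights are unrestricted.

For the product of $r\in\{2,3\}$ numbers in $[0,1]$, the best uniform error at depth $L$ is $[(1+o(1))w/r]^{-2L}$, and the best uniform error of the gradient is $[(1+o(1))w/r]^{-L}$, as $L\to\infty$ and then $w\to\infty$. The same holds for every polynomial in two or three variables whose Hessian determinant is not identically zero. The lower bound is exponentially stronger in $L$ than the one obtained by counting linear regions, and it rests on a sharp plank-type theorem for ellipsoids.

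The construction works for every fixed $r$. For $r\ge4$ it determines the base $w/r$ to within a factor $\mathrm e$. In the same limit, any pair-wise hierarchy needs at least $(1-o(1))\lceil\log_2r\rceil$ times as many layers to compute the product.

## 1 Introduction

Much of the statistical theory of deep neural networks (DNNs) relies on one fact: networks with the activation function $\sigma(x)=x\vee0$ can multiply with an error that decays exponentially in depth (Yarotsky, 2017; Schmidt-Hieber, 2020).

In Dong, Gao, Peng and Yan (2023), DGPY hereafter, the multiplier is part of the estimator itself. Their Lemma 2.1 gives a network of width six and depth $m+3$ that approximates $xy$ and its partial derivatives with error $O(2^{-m})$. It writes $xy$ as a difference of two squares and gives half of the width to each. Their Lemma 2.2 multiplies $r$ numbers with a pair-wise hierarchical DNN (HDNN) of depth $(m+3)\lceil\log_2r\rceil$.

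This design raises two questions. Is anything lost by dividing the width between two directions? Is the factor $\lceil\log_2r\rceil$ necessary? To answer them, we first fix the class of competitors.

**Definition 1.1 (DNN).** $\mathcal N(w,L)$ is the set of real-valued maps $A_{k+1}\circ\sigma\circ A_k\circ\cdots\circ\sigma\circ A_1$ with $k\le L$. Here the $A_j$ are arbitrary affine maps, $\sigma$ acts coordinate-wise, and each hidden layer has at most $w$ neurons.

Existing constructions give errors of the form $w^{-cL}$ for squares and products (Lu et al., 2021; Nagler, 2026). The usual lower bounds count linear pieces along a line (Yarotsky, 2017; Safran and Shamir, 2017), which gives the order $(w+1)^{-2L}$. The strongest bound we know for $xy$ at large width counts linear regions in the plane (Serra et al., 2018), and gives $[(1+o(1))w/\sqrt2]^{-2L}$. Dividing the width between two squares gives only $[(1+o(1))w/2]^{-2L}$.

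The gap arises because $w$ lines can create about $w^2/2$ cells, while a grid creates about $w^2/4$. Huang and Zhang (2026) obtain a sharp geometric factor for the square, but only for expansions in the iterates of a single scalar map.

Our contributions are as follows.

1. In dimension $r\in\{2,3\}$, we show that $w$ hyperplanes always leave uncut, inside any ellipsoid, an ellipsoid of relative volume $[(1-o(1))r/w]^r$. The constant $r$ is optimal.
2. We deduce that dividing the width as DGPY do is asymptotically optimal for $xy$ among all ReLU networks, as the width grows.
3. We approximate any fixed polynomial in $r$ variables, together with its gradient, refining each coordinate by a factor $w/r-O(\log w)$ per layer. For $r\le3$ and a nondegenerate Hessian, this matches the lower bound.
4. We show that no choice of weights removes the factor $\lceil\log_2r\rceil$ from a wide HDNN.

Section 2 presents the constructions and Section 3 the lower bound. Section 4 treats hierarchies and larger $r$, and Section 5 concludes. Appendix A states the preliminary lemmas, and Appendix B contains all proofs.

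**Symbols & basic operations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the open unit ball and $\mathbb S$ for the unit sphere of $\mathbb R^r$. The order on symmetric matrices is $\preceq$. An ellipsoid is an invertible affine image of $\mathbb B$, so it is open.

Let $\operatorname{tri}(t)=\operatorname{dist}(t,2\mathbb Z)$. For every integer $N$, we have $\operatorname{tri}(N\operatorname{tri}(t))=\operatorname{tri}(Nt)$.

A bounded value $z$ can be *copied* to the next layer by one neuron, since $z=\sigma(z+c)-c$ for large $c$.

## 2 Multiplication via ReLU

### 2.1 Basic Definitions

**Definition 2.1 (Errors and refinement factors).** For a Lipschitz function $f$ on $[0,1]^r$, let
$$
e_0(f;w,L)=\inf_{F\in\mathcal N(w,L)}\ \sup_{[0,1]^r}|F-f|,\qquad
e_1(f;w,L)=\inf_{F\in\mathcal N(w,L)}\ \operatorname*{ess\,sup}_{[0,1]^r}\|\nabla F-\nabla f\|.
$$
A *refinement factor* of $f$ at width $w$ is any limit point, as $L\to\infty$, of $e_0^{-1/(2L)}$ or of $e_1^{-1/L}$.

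Linear interpolation on a mesh of size $h$ has errors of order $h^2$ and $h$. A refinement factor $b$ therefore means that each layer is worth a $b$-fold refinement of the mesh.

### 2.2 The Design

Fix an integer $N\ge2$, and for $x\in[0,1]$ let $u_k=\operatorname{tri}(N^kx)$. Put in layer $k$ the $N$ neurons
$$
\sigma(u_{k-1}-i/N),\qquad i=0,\ldots,N-1. \tag{2.1}
$$
Every continuous piecewise linear function of $u_{k-1}$ with knots in $N^{-1}\mathbb Z$ is an affine function of these neurons. This includes $u_k=\operatorname{tri}(Nu_{k-1})$, so the chain can continue. Two such chains give the wide version of the classical multiplier.

**Lemma 2.1.** For $N\ge2$ and $L\ge1$, some $F\in\mathcal N(2N+1,L)$ satisfies $|F-xy|\le N^{-2L}/4$ on $[0,1]^2$, and $\|\nabla F-(y,x)^\top\|\le N^{-L}$ almost everywhere.

In a tree of multipliers, each level waits for the preceding one and then starts new chains. We avoid this by running only one chain per input. A much smaller network runs beside the chains, reads one base-$N$ digit of each input per layer, and updates all the required products as the digits arrive.

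**Theorem 2.1.** Let $f$ be a polynomial in $r$ variables. There is a constant $C=C(f)$ such that, for all integers $N\ge2$ and $K\ge1$, some ReLU network $F$ of width at most $rN+C\log N$ and depth at most $K+C\log N$ satisfies
$$
\sup_{[0,1]^r}|F-f|\le CN^{-2K},\qquad \operatorname*{ess\,sup}_{[0,1]^r}\|\nabla F-\nabla f\|\le CN^{-K}.
$$

The degree of $f$ enters only through $C$, so it affects neither of the leading terms $rN$ and $K$.

## 3 Lower Bounds and an Asymptotic Theory

Bang's (1951) plank theorem implies that $w$ hyperplanes leave uncut a ball of radius $1/(w+1)$ inside $\mathbb B$. Parallel hyperplanes show that this is optimal for balls. Allowing ellipsoids gains a factor $r$ in the geometric mean of the semi-axes.

**Theorem 3.1.** Let $r\in\{2,3\}$ and $\eta>0$. There is $w_0(\eta)$ such that the following holds for $w\ge w_0(\eta)$. Given an ellipsoid $E\subset\mathbb R^r$ and at most $w$ hyperplanes, some ellipsoid $E'\subset E$ meets none of the hyperplanes and satisfies
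$$
\operatorname{vol}(E')\ge\Big(\frac{r}{(1+\eta)w}\Big)^r\operatorname{vol}(E).
$$

The numerator $r$ cannot be increased. Indeed, $\lfloor w/r\rfloor$ equally spaced hyperplanes per axis cut $[-1,1]^r$ into cubes of side at most $2r/w$, and the largest ellipsoid in a cube is its inscribed ball.

Since $E'$ is again an ellipsoid, Theorem 3.1 can be applied once per layer with no loss from a change of shape. To turn it into an error bound, we need some curvature.

**Assumption 1.** The function $f$ is Lipschitz on $[0,1]^r$, and is $C^2$ near an interior point at which its Hessian is nonsingular.

Every polynomial whose Hessian determinant is not identically zero satisfies Assumption 1. This includes $x_1\cdots x_r$ for $r\ge2$, whose Hessian at $\mathbf 1$ is the nonsingular matrix $\mathbf 1\mathbf 1^\top-\mathbf I$.

**Theorem 3.2.** Let $r\in\{2,3\}$ and let Assumption 1 hold. There is $c=c(f)>0$ such that, for all $\eta>0$, $w\ge w_0(\eta)$ and $L\ge1$,
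$$
e_0(f;w,L)\ge c\Big(\frac{(1+\eta)w}{r}\Big)^{-2L},\qquad
e_1(f;w,L)\ge c\Big(\frac{(1+\eta)w}{r}\Big)^{-L}.
$$
Both bounds remain valid if each layer, including the output, may read the input and all earlier layers.

Combining this with Section 2 gives the main conclusion.

**Corollary 3.1.**

1. Let $f$ be a polynomial in $r\in\{2,3\}$ variables that satisfies Assumption 1. As $w\to\infty$, every refinement factor $b$ of $f$ at width $w$ satisfies
$$
w/r-O(\log w)\le b\le(1+o(1))\,w/r .
$$
2. Suppose that $L\to\infty$ and $\varepsilon^{-1/L}\to\infty$. The least width at which a network of depth $L$ approximates $xy$ uniformly on $[0,1]^2$ to within $\varepsilon$ is $(2+o(1))\,\varepsilon^{-1/(2L)}$.

In the second statement, counting linear regions gives only $\sqrt2$ in place of $2$.

## 4 Extensions

**Pair-wise hierarchies.** The last module of an HDNN receives two scalars computed from disjoint groups of inputs. Its own depth then limits the accuracy, however accurate the earlier modules are.

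**Proposition 4.1.** Let $1\le j<r$, and let $G\in\mathcal N(w,m)$ have two inputs. For arbitrary real-valued functions $a$ and $b$,
$$
\sup_{[0,1]^r}\big|G\big(a(x_1,\ldots,x_j),\,b(x_{j+1},\ldots,x_r)\big)-x_1\cdots x_r\big|\ge\tfrac1{16}(2w)^{-2m}.
$$

Consider an HDNN as in Definition 2.1 of DGPY, with modules of width $w$ and an affine input map, as in their Lemma 2.1. To reach accuracy $\varepsilon$ for $x_1\cdots x_r$ on $[0,1]^r$, it needs total depth at least
$$
\lceil\log_2r\rceil\,\frac{\log(1/(16\varepsilon))}{2\log(2w)} .
$$
For large $w$, Theorem 2.1 reaches the same accuracy at total width $w$ and depth
$$
\frac{\log(1/\varepsilon)}{2\log(w/r-O(\log w))}+O(\log w).
$$
The ratio of these two expressions tends to $\lceil\log_2r\rceil$ as $\varepsilon\to0$ and then $w\to\infty$.

**Other dimensions.** For completeness, we record the counting bound.

**Lemma 4.1.** Let Assumption 1 hold, and let $Z=\sum_{j=0}^r\binom wj$. There is $c=c(f)>0$ such that $e_0\ge cZ^{-2L/r}$ and $e_1\ge cZ^{-L/r}$ for all $w$ and $L$.

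For $w\ge r$ we have $Z\le(\mathrm ew/r)^r$. Hence, for any $r$, the refinement factors of a polynomial satisfying Assumption 1 lie between $w/r-O(\log w)$ and $\mathrm ew/r$. For $r=1$ we have $Z=w+1$, so Corollary 3.1.1 holds in that case too.

## 5 Conclusion with Discussion

For wide networks, the two questions of Section 1 have different answers. Dividing the width between two squares is asymptotically optimal. The hierarchy costs a factor $\lceil\log_2r\rceil$ in depth, which Theorem 2.1 removes.

The results have three limitations.

- The threshold $w_0(\eta)$ comes from compactness and is not explicit. At the width six used by DGPY, we know only that $c\,22^{-L}\le e_0(xy;6,L)\le4^{-L-1}$.
- The sharp constant for $r\ge4$ is not determined. Our proof uses a random vector in the closed unit ball whose projection on every unit vector is uniform on $[-1,1]$. Its mean squared length would be $r/3$, so it cannot exist for $r\ge4$.
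- The weights in Theorem 2.1 grow with the depth.

**Connection with existing studies.** The chain (2.1) is the folding construction of Montúfar et al. (2014), and Lemma 2.1 is essentially Yarotsky's (2017) multiplier in base $N$. Lemma A1 combines bit extraction (Bartlett et al., 1998) with multiplication by a bit (Liang and Srikant, 2017). Updating a product as digits arrive is the idea of on-line arithmetic (Trivedi and Ercegovac, 1977).

The proof of Theorem 3.1 localizes Bang's sign-flipping argument. It also uses Archimedes' projection of the sphere, as in the Moese–Tarski solution of the plank problem for the disk, and the minimal surface position of Petty (1961). To our knowledge, Theorem 3.1 and its use for networks are new.

## Appendix A: Notation & Preliminary Lemmas

**Lemma A1.** Let $n\ge2$ be an integer, $0<\zeta\le1/4$ and $R>0$. There are ReLU networks of width $O(1)$ and depth $O(\log n)$, with absolute constants, that compute

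1. $\lfloor y\rfloor$, whenever $|y|\le n$ and $\operatorname{dist}(y,\mathbb Z)\ge\zeta$;
2. $dz$, whenever $d\in\mathbb Z$, $|d|\le n$ and $|z|\le R$.

Fix $K$ and a compact input domain. A *stream* is a list $(g_k)_{k=0}^K$ of continuous functions of the input, with the convention $g_{-1}=0$. A network *carries it with delay $D$* if each $g_k$ is an affine function of the neurons of layer $k+D$. The input is layer $0$.

**Lemma A2.** Suppose that a network carries the streams $g,g^1,\ldots,g^s$ with delay $D$. It can be enlarged to carry

1. $h_k=\mathcal M_k(g_k^1,\ldots,g_k^s)$ with delay $D+d$, for any $\mathcal M_k\in\mathcal N(v,d)$, using at most $dv$ further neurons per layer;
2. $h_k=g_{k-1}$, or $h_k=g_0+\cdots+g_k$, with delay $D$, using one further neuron per layer;
3. $h_k=|h_{k-1}-g_k|$ with delay $D+1$, using two further neurons per layer.

In particular, a delay can be increased by $d$ at the cost of $d$ neurons per layer.

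**Lemma A3.** Let $\ell_i(\mathbf x)=\mathbf n_i^\top\mathbf x-b_i$, and let $\psi=\sum_ia_i|\ell_i|$ be a finite sum with $a_i>0$. Let $q$ be a quadratic polynomial with positive definite Hessian $\mathbf H$. Suppose that $\mathbf x^*$ maximizes $\psi-q$ over a set containing a neighbourhood of $\mathbf x^*$ and all the points $\mathbf x^*\pm2a_i\mathbf H^{-1}\mathbf n_i$. Then, for every $i$,
$$
|\ell_i(\mathbf x^*)|\ge a_i\,\mathbf n_i^\top\mathbf H^{-1}\mathbf n_i .
$$

**Lemma A4.** Under Assumption 1, there are a ball $E_0\subset[0,1]^r$ and $c>0$ with the following property. If $F$ is affine on an ellipsoid $E\subset E_0$ whose semi-axes have geometric mean $\alpha$, then
$$
\sup_E|F-f|\ge c\alpha^2,\qquad \sup_E\|\nabla F-\nabla f\|\ge c\alpha .
$$

We also use two classical results.

- *Alexandrov's theorem* (Evans and Gariepy, 1992, Sections 6.3–6.4). The distributional Hessian of a convex function on $\mathbb R^r$ is a matrix-valued Radon measure. At almost every point, the function has a second-order Taylor expansion whose Hessian is the density of the absolutely continuous part of that measure.
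- *John's theorem.* A nonempty bounded open convex set in $\mathbb R^r$ contains an ellipsoid with at least $r^{-r}$ times its volume.

## Appendix B: Proofs

**Proof of Lemma A1:**

Take the least $J$ with $2^J>2n+1$. Let $y_J\in[0,2^J)$ be at distance at least $\zeta$ from $\mathbb Z$. For $j=J-1,\ldots,0$, put
$$
c_j=\zeta^{-1}\big[\sigma(y_{j+1}-2^j+\zeta)-\sigma(y_{j+1}-2^j)\big],\qquad y_j=y_{j+1}-2^jc_j .
$$
By induction, the $c_j$ are the binary digits of $\lfloor y_J\rfloor$. For $c\in\{0,1\}$ and $|z|\le R$, we have $cz=\sigma(z+2Rc-R)-Rc$. Thus $O(1)$ neurons per digit suffice to accumulate $\sum_j2^jc_j$ and $\sum_j2^jc_jz$.

For (1), take $y_J=y+n$ and subtract $n$ at the end. For (2), take $y_J=d+n+1/2$ and subtract $nz$. ∎

**Proof of Lemma A2:**

(1). Pad $\mathcal M_k$ to exactly $d$ hidden layers by copying, and place its $j$th hidden layer in layer $k+D+j$. Each layer then contains parts of at most $d$ modules.

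(2). Use one neuron in layer $k+D$ to copy $g_{k-1}$ or $h_{k-1}$, respectively.

(3). Both $h_{k-1}$ and $g_k$ are affine in layer $k+D$. Put $\sigma(h_{k-1}-g_k)$ and $\sigma(g_k-h_{k-1})$ in the next layer. ∎

**Proof of Lemma A3:**

Choose signs $s_j$ with $s_j\ell_j(\mathbf x^*)=|\ell_j(\mathbf x^*)|$, and let $Q=\sum_ja_js_j\ell_j-q$. Then $Q\le\psi-q$, with equality at $\mathbf x^*$. Hence $\mathbf x^*$ is a local maximizer of the quadratic $Q$, and
$$
Q(\mathbf x^*+\mathbf y)=Q(\mathbf x^*)-\tfrac12\mathbf y^\top\mathbf H\mathbf y .
$$
Reversing the $i$th sign gives $\psi-q\ge Q-2a_is_i\ell_i$. Evaluate this at $\mathbf x^*+\mathbf y$ with $\mathbf y=-2a_is_i\mathbf H^{-1}\mathbf n_i$, and write $t=\mathbf n_i^\top\mathbf H^{-1}\mathbf n_i$. Maximality yields
$$
Q(\mathbf x^*)\ge Q(\mathbf x^*)-2a_i^2t-2a_i|\ell_i(\mathbf x^*)|+4a_i^2t ,
$$
which is the claim. ∎

**Proof of Lemma A4:**

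Let $\mathbf H_0$ be the nonsingular Hessian, and let $s$ be its least singular value. Choose $E_0$ so that $\nabla^2f$ is within $s/(2r)$ of $\mathbf H_0$ in spectral norm on $E_0$. Let $E$ have centre $\mathbf z$, orthonormal axes $\mathbf e_i$ and semi-axes $\alpha_1\ge\cdots\ge\alpha_r$. Put $\varepsilon=\sup_E|F-f|$.

For any $i$ and $j$, possibly equal, the points $\mathbf z\pm\alpha_i\mathbf e_i/3\pm\alpha_j\mathbf e_j/3$ lie in $E$. The alternating sum of $F$ over these four points is zero. That of $f$ is $\frac49\alpha_i\alpha_jM_{ij}$, where $M_{ij}$ is an average of $\mathbf e_i^\top\nabla^2f\,\mathbf e_j$. Hence $|\alpha_i\alpha_jM_{ij}|\le9\varepsilon$.

The matrix $(M_{ij})$ is within $s/2$ of $(\mathbf e_i^\top\mathbf H_0\mathbf e_j)$ in spectral norm. Therefore
$$
\alpha^{2r}(s/2)^r\le|\det(\alpha_i\alpha_jM_{ij})|\le r!\,(9\varepsilon)^r ,
$$
which proves the first bound.

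For the second, $\nabla F$ is constant on $E$, while the values of $\nabla f$ at $\mathbf z\pm\alpha_1\mathbf e_1/2$ differ by at least $s\alpha_1/2\ge s\alpha/2$. ∎

**Proof of Lemma 2.1:**

Let $S_n$ be the piecewise linear interpolant of $s^2$ on $n^{-1}\mathbb Z$, and let $\varphi$ be that of $u(1-u)$ on $N^{-1}\mathbb Z$. With $u=\operatorname{tri}(ns)$, we have $s^2=S_n(s)-n^{-2}u(1-u)$. It follows that
$$
0\le S_n(s)-s^2\le\frac1{4n^2},\qquad |S_n'(s)-2s|\le\frac1n,\qquad S_{nN}(s)=S_n(s)-n^{-2}\varphi(u).
$$
Put $s=(x+y)/2$ and $t=(x-y+1)/2$, so that $xy=s^2-t^2+t-1/4$. Define
$$
F_k=S_{N^k}(s)-S_{N^k}(t)+t-1/4 .
$$
The function $F_0$ is affine. The difference $F_k-F_{k-1}$ is affine in layer $k$ of the chains (2.1) for $s$ and $t$. With one more neuron copying $F_{k-1}$, we obtain $F_L\in\mathcal N(2N+1,L)$. The bounds follow, since $\nabla s$ and $\nabla t$ are orthogonal and have length $1/\sqrt2$. ∎

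**Proof of Theorem 2.1:**

*Step 1: reduction to a maximum of tangent planes.* After replacing $f(\mathbf x)$ by $f(4\mathbf x)$, we work on $[0,1/4]^r$. Write $f$ as the difference of $f+\Gamma\|\mathbf x\|^2$ and $\Gamma\|\mathbf x\|^2$. Let $\gamma=1/(10r)$. For large $\Gamma$, each of these two polynomials, say $g$, satisfies
$$
2\Gamma(1-\gamma)\mathbf I\preceq\nabla^2g\preceq2\Gamma(1+\gamma)\mathbf I\quad\text{on }[0,1]^r .
$$
Let $h=N^{-K}$, and define
$$
T_{\mathbf v}(\mathbf x)=g(\mathbf v)+\nabla g(\mathbf v)^\top(\mathbf x-\mathbf v),\qquad
G=\max\{T_{\mathbf v}:\mathbf v\in h\mathbb Z^r\cap[0,1]^r\}.
$$
Suppose that $\mathbf v$ attains the maximum at $\mathbf x$, and let $\mathbf v^*$ be a nearest grid point. Taylor's formula gives
$$
\|\mathbf x-\mathbf v\|^2\le\frac{1+\gamma}{1-\gamma}\|\mathbf x-\mathbf v^*\|^2\le\|\mathbf x-\mathbf v^*\|^2+\frac{h^2}{18}.
$$
Since $\mathbf v^*$ is nearest in every coordinate, $(x_i-v_i)^2\le h^2/4+h^2/18$. Thus
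$$
|x_i-v_i|\le0.6\,h\quad\text{for all }i. \tag{B.1}
$$
Consequently $|G-g|\le Ch^2$, and $\|\nabla G-\nabla g\|\le Ch$ almost everywhere.

It remains to compute $G$ exactly. We run the chain (2.1) for each coordinate, which takes $rN$ neurons per layer, and we copy $\mathbf x$ to every layer. The two choices of $g$ share these chains.

*Step 2: four rounding rules.* Choose $\tau_1,\tau_2\in(0.3,0.4)$ and $\tau_3,\tau_4\in(0.6,0.7)$ so that $1,\tau_1,\ldots,\tau_4$ are linearly independent over $\mathbb Q$. For each such threshold $\tau$, let
$$
\rho(t)=1+\lfloor(t+\tau)/2\rfloor+\lfloor(t-\tau)/2\rfloor .
$$
This is the nearest even integer when $\operatorname{tri}(t)<\tau$, and the nearest odd integer when $\operatorname{tri}(t)>\tau$. At such points, $\rho(t+2)=\rho(t)+2$ and $\rho(-t)=-\rho(t)$.

Fix one coordinate $x$, with $u_k=\operatorname{tri}(N^kx)$. For a small $\zeta>0$, call $\tau$ *safe* for $x$ if $|u_k-\tau|\ge\zeta$ for all $0\le k\le K$. Define the penalty
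$$
P_\tau(x)=\sum_{k=0}^K\sigma\big(2-|u_k-\tau|/\zeta\big),
$$
which Lemma A2 lets us compute. If $\tau$ is unsafe, then $P_\tau(x)\ge1$.

By linear independence, the four finite sets $\{x\in[0,1/4]:u_k=\tau\text{ for some }k\le K\}$ are disjoint. By compactness, we may therefore fix $\zeta<N^{-K}/4$ so small that, for every $x$, at most one of the four penalties is nonzero.

*Step 3: the digits.* Suppose that $\tau$ is safe for $x$. Put $X_k=N^{-k}\rho(N^kx)\in[0,1]$. Then $X_0=0$, because $x\le1/4<\tau$. Let $d_0=0$, and for $k\ge1$ let
$$
d_k=N^k(X_k-X_{k-1})=\Delta(N^{k-1}x),\qquad \Delta(t)=\rho(Nt)-N\rho(t).
$$
Away from its thresholds, $\Delta$ is odd and 2-periodic. With $o_k=(-1)^{\lfloor N^kx\rfloor}$, we have $N^kx\equiv o_ku_k \pmod 2$. Hence
$$
d_k=o_{k-1}\Delta(u_{k-1}). \tag{B.2}
$$
The integer $\Delta(u_{k-1})$ lies in $[-N,N]$. By safety, the arguments of its four floor functions are at distance at least $\zeta/2$ from $\mathbb Z$. Lemma A1.1, with tolerance $\zeta/2$, therefore computes it exactly.

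To obtain the sign, apply the same floor network to the expression
$$
\lfloor Nu_{k-1}\rfloor-2\lfloor Nu_{k-1}/2\rfloor ,
$$
clip the output to $[0,1]$, and call the result $c_k$. Set $c_0=0$. If $\operatorname{dist}(N^kx,\mathbb Z)\ge\zeta$, then $c_k$ is the parity of $\lfloor Nu_{k-1}\rfloor$. Using Lemma A2.3, form
$$
p_k=|p_{k-1}-c_k|,\qquad \tilde o_k=1-2p_k\in[-1,1].
$$
We claim that (B.2) remains true with $\tilde o_{k-1}$ in place of $o_{k-1}$. There are two cases.

- Suppose that $\operatorname{dist}(N^jx,\mathbb Z)\ge\zeta$ for all $1\le j<k$. The sign of $du_j/dx$ is $o_j$, so the chain rule gives $o_j=o_{j-1}(-1)^{c_j}$. Since $o_0=\tilde o_0=1$, we get $\tilde o_{k-1}=o_{k-1}$.
- Otherwise, $N^{k-1}x$ is within $1/(4N)$ of an integer $n$. Then $\rho(N^{k-1}x)=n$ and $\rho(N^kx)=Nn$. Thus $d_k=\Delta(u_{k-1})=0$, and the value of $\tilde o_{k-1}$ is irrelevant.

Applying Lemma A1.2, we obtain a stream that equals $(d_k)$ whenever $\tau$ is safe.

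*Step 4: the products.* Assign a threshold to each coordinate, and write $\boldsymbol\tau$ for one of the $4^r$ assignments. Suppose that each threshold is safe for its coordinate. Collect the quantities of Step 3 in vectors $\mathbf X_k$ and $\mathbf d_k$.

Put $x_0=1$. For $0\le j\le r$ and multi-indices with $|\boldsymbol\alpha|\le\deg g$, let $R^{\boldsymbol\alpha,j}_k=x_j\mathbf X_k^{\boldsymbol\alpha}$. For $\boldsymbol\alpha=\mathbf 0$, this is just $x_j$. Otherwise $R_0^{\boldsymbol\alpha,j}=0$, and the binomial formula gives
$$
R^{\boldsymbol\alpha,j}_k-R^{\boldsymbol\alpha,j}_{k-1}
=\sum_{\mathbf 0\ne\boldsymbol\beta\le\boldsymbol\alpha}\binom{\boldsymbol\alpha}{\boldsymbol\beta}N^{-k|\boldsymbol\beta|}\,\mathbf d_k^{\boldsymbol\beta}\,R^{\boldsymbol\alpha-\boldsymbol\beta,j}_{k-1}.
$$
The right side involves only streams of lower degree. Each term takes $|\boldsymbol\beta|$ uses of Lemma A1.2, with $R=N^{\deg g}$. By induction on $|\boldsymbol\alpha|$, Lemma A2 provides all these streams.

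The tangent plane $T_{\mathbf X_K}(\mathbf x)$ is a fixed linear combination of the $R_K^{\boldsymbol\alpha,j}$. We thus obtain a continuous network output $\widetilde T_{\boldsymbol\tau}$ that equals $T_{\mathbf X_K}(\mathbf x)$ whenever all the assigned thresholds are safe.

*Step 5: selection.* Let $P_{\boldsymbol\tau}$ be the sum of the $r$ penalties. Choose $\Gamma'\ge0$ with $\Gamma'\ge\sup(\widetilde T_{\boldsymbol\tau}-G)$ for every $\boldsymbol\tau$. We claim that
$$
G=\max_{\boldsymbol\tau}\big(\widetilde T_{\boldsymbol\tau}-\Gamma'P_{\boldsymbol\tau}\big).
$$
Every term is at most $G$: either $\widetilde T_{\boldsymbol\tau}(\mathbf x)$ is the value of one of the tangent planes, or $P_{\boldsymbol\tau}(\mathbf x)\ge1$.

Conversely, let $\mathbf v$ attain $G(\mathbf x)$. If $v_i/h$ is even, (B.1) gives $\operatorname{tri}(x_i/h)\le0.6$, so both $\tau_3$ and $\tau_4$ round $x_i$ to $v_i$. If $v_i/h$ is odd, both $\tau_1$ and $\tau_2$ do. In either case, at least one of the two has zero penalty. Choosing it in each coordinate proves the claim.

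The number of stream operations depends only on $r$ and $\deg f$. Each adds $O(\log N)$ to the width and to the delay, including the cost of aligning the delays of its inputs. The final maximum has bounded size. This gives the stated width and depth. ∎

**Proof of Theorem 3.1:**

By affine invariance, take $E=\mathbb B$. Suppose that, for some $\eta$, there are counterexamples along a sequence $w\to\infty$. Discard the hyperplanes that miss $\mathbb B$ and add others as needed. Each counterexample then consists of exactly $w$ hyperplanes $\{\mathbf n_i^\top\mathbf x=b_i\}$, with $(\mathbf n_i,b_i)\in\mathbb S\times[-1,1]$.

Along a subsequence, the empirical distributions of these pairs converge weakly to a probability measure $\nu$. Fix $\delta\in(0,1)$ so small that
$$
\kappa:=\frac1{2(1-\delta)}+\delta\quad\text{satisfies}\quad\frac{1-\delta}{2\kappa}\ge\frac1{1+\eta}.
$$

*Step 1: the local density of hyperplanes.* Define a finite measure $M$ on $\mathbb B\times\mathbb S$ by
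$$
\int\phi\,dM=\int\!\int_{\mathbb B\cap\{\mathbf n^\top\mathbf x=b\}}\phi(\mathbf x,\mathbf n)\,d\mathcal H^{r-1}(\mathbf x)\,d\nu(\mathbf n,b),
$$
where $\mathcal H^{r-1}$ is surface measure. Disintegrate it as $M(d\mathbf x,d\mathbf n)=\mu(d\mathbf x)\pi_{\mathbf x}(d\mathbf n)$, with probability measures $\pi_{\mathbf x}$. Let $\Lambda$ be the Lebesgue density of the absolutely continuous part of $\mu$, and put $\lambda_{\mathbf x}=\Lambda(\mathbf x)\pi_{\mathbf x}$.

Let $\Theta$ be a countable, uniformly dense set of positive continuous functions on $\mathbb S$. For $\theta\in\Theta$, consider the convex function
$$
\psi_\theta(\mathbf x)=\int\theta(\mathbf n)\,|\mathbf n^\top\mathbf x-b|\,d\nu(\mathbf n,b).
$$
The distributional Hessian of $|\mathbf n^\top\mathbf x-b|$ is $2\mathbf n\mathbf n^\top$ times surface measure on the hyperplane. By Alexandrov's theorem, at almost every $\mathbf x\in\mathbb B$, all the $\psi_\theta$ have second-order expansions with
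$$
\nabla^2\psi_\theta(\mathbf x)=2\int\theta(\mathbf n)\,\mathbf n\mathbf n^\top d\lambda_{\mathbf x}(\mathbf n). \tag{B.3}
$$

*Step 2: a point of low density.* Let $\mathbf U$ consist of the first $r$ coordinates of a uniform point on the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $\mathbf n^\top\mathbf U$ is uniform on $[-1,1]$ for every $\mathbf n\in\mathbb S$. This is the only use of $r\le3$.

Let $\mathbf V$ be independent of $\mathbf U$, with a smooth density compactly supported in $\mathbb B$. Then $(1-\delta)\mathbf U+\delta\mathbf V$ has a continuous density $p$, compactly supported in $\mathbb B$.

The integral of $p$ over $\{\mathbf n^\top\mathbf x=b\}$ is continuous in $b$, and is the density of $(1-\delta)\mathbf n^\top\mathbf U+\delta\mathbf n^\top\mathbf V$. It is therefore at most $1/(2(1-\delta))$ for every $(\mathbf n,b)$. Integrating with respect to $\nu$ gives
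$$
\int p\,\Lambda\,d\mathbf x\le\int p\,d\mu\le\frac1{2(1-\delta)} .
$$
Hence $\Lambda\le1/(2(1-\delta))$ on a set of positive Lebesgue measure. Fix a point $\mathbf x_0\in\mathbb B$ of this set at which the expansions and (B.3) hold.

*Step 3: the shape of the ellipsoid.* Let $\lambda'$ be $\lambda_{\mathbf x_0}$ plus $\delta$ times the uniform distribution on $\mathbb S$. The function
$$
\Phi(\mathbf A)=\int\|\mathbf A\mathbf n\|\,d\lambda'(\mathbf n)
$$
is continuous and coercive. It therefore attains its minimum over $\det\mathbf A=1$, and a minimizer $\mathbf A$ satisfies $\Phi(\mathbf A)\le\Phi(\mathbf I)\le\kappa$.

Differentiate $\Phi(\exp(t\mathbf T)\mathbf A)$ at $t=0$ for traceless $\mathbf T$. This shows that the matrix
$$
\int\frac{(\mathbf A\mathbf n)(\mathbf A\mathbf n)^\top}{\|\mathbf A\mathbf n\|}\,d\lambda'(\mathbf n)
$$
is orthogonal to every traceless matrix. Its trace is $\Phi(\mathbf A)$, so it equals $(\Phi(\mathbf A)/r)\mathbf I$. Consequently,
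$$
2\int\frac{\mathbf n\mathbf n^\top}{\|\mathbf A\mathbf n\|}\,d\lambda_{\mathbf x_0}(\mathbf n)\preceq\mathbf H:=\frac{2\kappa}{r}(\mathbf A^\top\mathbf A)^{-1}.
$$
Choose $\theta\in\Theta$ with $1-\delta\le\theta(\mathbf n)\|\mathbf A\mathbf n\|\le1-\delta/2$ on $\mathbb S$. By (B.3),
$$
\nabla^2\psi_\theta(\mathbf x_0)\preceq(1-\delta/2)\mathbf H. \tag{B.4}
$$

*Step 4: the centre of the ellipsoid.* Let $q$ be the quadratic with Hessian $\mathbf H$ that has the same value and gradient as $\psi_\theta$ at $\mathbf x_0$. By (B.4), $\mathbf x_0$ is the unique maximizer of $\psi_\theta-q$ on some closed ball $\mathbb D\subset\mathbb B$ centred at $\mathbf x_0$.

The functions
$$
\psi^{(w)}(\mathbf x)=\frac1w\sum_{i=1}^w\theta(\mathbf n_i)\,|\mathbf n_i^\top\mathbf x-b_i|
$$
converge pointwise to $\psi_\theta$. They have a common Lipschitz constant, so the convergence is uniform on $\mathbb D$. Hence the maximizers $\mathbf x_w$ of $\psi^{(w)}-q$ on $\mathbb D$ converge to $\mathbf x_0$.

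The coefficients $a_i=\theta(\mathbf n_i)/w$ tend to zero uniformly in $i$. Thus Lemma A3 applies for large $w$, and gives, for every $i$,
$$
|\mathbf n_i^\top\mathbf x_w-b_i|\ge\frac{\theta(\mathbf n_i)}w\cdot\frac r{2\kappa}\|\mathbf A\mathbf n_i\|^2\ge t_w\|\mathbf A\mathbf n_i\|,\qquad t_w=\frac r{(1+\eta)w}.
$$
The open ellipsoid $E'=\mathbf x_w+t_w\mathbf A^\top\mathbb B$ has half-width $t_w\|\mathbf A\mathbf n_i\|$ in the direction $\mathbf n_i$, so it misses every hyperplane. It lies in $\mathbb B$ for large $w$, and its volume is $t_w^r\operatorname{vol}(\mathbb B)$. This contradicts the choice of the counterexamples. ∎

**Proof of Theorem 3.2:**

Let $F$ be any admissible network, and start with the ball $E_0$ of Lemma A4. Suppose that all neurons before layer $k$ are affine on an ellipsoid $E_{k-1}$. Then the pre-activations of layer $k$ are affine there, even if they read all earlier layers. The nonconstant ones define at most $w$ hyperplanes.

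Theorem 3.1 gives an ellipsoid $E_k\subset E_{k-1}$ on which no pre-activation changes sign, with
$$
\operatorname{vol}(E_k)\ge\Big(\frac r{(1+\eta)w}\Big)^r\operatorname{vol}(E_{k-1}).
$$
The neurons of layer $k$ are affine on $E_k$. Hence $F$ is affine on $E_L$, and Lemma A4 gives both bounds. ∎

**Proof of Corollary 3.1:**

(1). The upper bound on $b$ follows from Theorem 3.2. For the lower bound, apply Theorem 2.1 with $N=\lfloor(w-C\log w)/r\rfloor$ and $K=L-\lceil C\log N\rceil$. Letting $L\to\infty$ gives $b\ge N$.

(2). Put $n=\varepsilon^{-1/(2L)}$. By Lemma 2.1, width $2\lceil n\rceil+1$ suffices. If width $w$ suffices, then so does $w\vee w_0(\eta)$, and Theorem 3.2 gives
$$
(1+\eta)\,(w\vee w_0(\eta))\ge2c^{1/(2L)}n .
$$
Since $n\to\infty$, $c^{1/(2L)}\to1$ and $\eta$ is arbitrary, the claim follows. ∎

**Proof of Proposition 4.1:**

Set all variables other than $x_1$ and $x_r$ equal to one. Let $n=2w$, and start with
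$$
U=V=\{i/(2n^m):1\le i\le2n^m\}.
$$
Suppose that, on $U\times V$, all neurons of $G$ before a given layer agree with affine functions of $(a(x_1),b(x_r))$. Sort $U$ by the values of $a$, breaking ties arbitrarily, and divide it into $n$ consecutive blocks $U_i$ of equal size. Divide $V$ into blocks $V_k$ in the same way, using $b$.

Consider one pre-activation of the layer. After reversing either order if necessary, it is nondecreasing in both. If it is positive somewhere on $U_i\times V_k$, it is positive throughout $U_{i+l}\times V_{k+l}$ for every $l\ge1$. It therefore takes both strict signs on at most one product block per diagonal, and so on at most $2n-1$ product blocks in all.

Since $w(2n-1)<n^2$, there is a product block on which no pre-activation takes both strict signs. Replace $U\times V$ by this block, and continue with the next layer.

After $m$ steps, $U=\{x,x'\}$ and $V=\{y,y'\}$, and $G$ is affine in $(a,b)$ on these four points. Its alternating sum over them is zero. That of the product has absolute value $|x-x'|\,|y-y'|\ge(2n^m)^{-2}$. At one of the four points, the error is thus at least $n^{-2m}/16$. ∎

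**Proof of Lemma 4.1:**

Any $w$ hyperplanes divide $\mathbb R^r$ into at most $Z$ open cells. Proceed as in the proof of Theorem 3.2, but keep the piece of largest volume at each layer. The network is then affine on an open convex subset of $E_0$ of volume at least $Z^{-L}\operatorname{vol}(E_0)$. John's theorem and Lemma A4 complete the proof. ∎
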